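\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\problemname}{Target Associated $k$-Set}

\begin{document}

\begin{flushleft}
{\Large\bfseries A direct proof that finding alterations with complementary functional association is NP-hard\par}
\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

The \problemname\ problem asks for a small group of genes whose alterations are associated with a quantitative target and seldom occur in the same tumour. Sarto Basso, Hochbaum and Vandin introduced the problem and showed that it is NP-hard. Their proof imports the hardness of the Maximum Weight Submatrix Problem, which rests in turn on the hardness of Independent Set.

This note replaces that chain by one short reduction from satisfiability. The genes are the literals of the formula, all weights and penalties equal $1$, and the only calculation is $(2-c)+c=2$. The only result used is Cook's theorem. The same argument proves the hardness of the Maximum Weight Submatrix Problem and extends to normalized targets.

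\section*{Introduction}

One alteration is often enough to disrupt a cancer pathway, so alterations in the genes of a pathway tend to be \emph{mutually exclusive}. When each sample also carries a measurement, such as its response to a drug, it is natural to look for exclusive alterations concentrated in the samples where the measurement is high. The tool UNCOVER~\cite{SHV} does this by maximizing a score that rewards covering a sample and charges for covering it again. Theorem~1 of~\cite{SHV} states that this maximization is NP-hard, which motivates the integer program and the greedy algorithm in the tool. That theorem is the subject of this note.

\subsection*{Related work}

Vandin, Upfal and Raphael~\cite{VUR} defined the Maximum Weight Submatrix Problem (MWSP), in which all weights and penalties are $1$ and exactly $k$ genes must be chosen. They wrote its score as twice the coverage minus the number of alterations, and proved it NP-hard. As we recall their argument, it encodes an Independent Set instance by its incidence matrix and adds \emph{private} samples, each altered in a single gene, until all genes are altered equally often. The proof in~\cite{SHV} is a reduction from MWSP.

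Related objectives have been studied separately. Lu and Lu~\cite{LL} reduce set packing to a version with strict exclusivity. Demaine et al.~\cite{DFHS} study unique coverage, which counts the elements covered exactly once and generalizes Max-Cut. Boileau et al.~\cite{B} use literal sets and private elements to reduce maximum satisfiability to a covering problem with desirable and undesirable elements and no overlap penalty. Zhou et al.~\cite{Z} add a linear term to make coverage rewards monotone in a hardness proof for interval multicover.

We borrow private samples from~\cite{VUR}. We also borrow the textbook encoding of satisfiability as a hitting set problem, in which a budget of $k$ selects one literal from each of $k$ complementary pairs.

\subsection*{Our contribution}

The contribution is twofold. First, we use private samples to \emph{cancel} the overlap penalty. The score then simply counts the clauses that are met, so the theorem follows from satisfiability with no intermediate problem. The instances have unit weights and penalties, as do those in~\cite{SHV}. We are not aware of an earlier proof of the theorem along these lines. Second, we draw three consequences from the construction: hardness of MWSP, hardness for normalized targets, and hardness of approximation beyond $1-1/e$.

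\section*{Materials and methods}

We recall the problem, prove the theorem, and then state the consequences.

\subsection*{Computational problem}

An instance consists of a set $J$ of $m$ samples, a set $G$ of genes, and a positive integer $k$. Each gene $g$ is altered in a set $A_g\subseteq J$. Each sample $j$ has a weight $w_j$ and a penalty $p_j>0$. For $S\subseteq G$, write $c_S(j)=|\{g\in S: j\in A_g\}|$ and
\[
W(S)=\sum_{j:\;c_S(j)\ge 1}\bigl(w_j-(c_S(j)-1)\,p_j\bigr).
\]

\noindent\textbf{The \problemname\ problem}~\cite{SHV}\textbf{.} Find a set $S\subseteq G$ that maximizes $W(S)$ subject to $|S|\le k$.

\medskip
Call an instance \emph{unit} if $w_j=p_j=1$ for all $j$. In a unit instance, a sample covered $c\ge1$ times contributes $2-c$, and an uncovered sample contributes $0$.

We use Cook's theorem~\cite{Cook,Karp}: it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable (SAT). Clauses are regarded as sets of literals.

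\begin{theorem}\label{thm:main}
Solving \problemname\ is NP-hard, even on unit instances.
\end{theorem}

\begin{proof}
Take a SAT formula with variables $x_1,\dots,x_k$. Append the $k$ clauses $\{x_i,\bar x_i\}$, which every assignment satisfies, and let $q$ be the resulting number of clauses. Build, in polynomial time, the following unit instance with budget $k$. The genes are the $2k$ literals. Each clause $C$ gets its own $|C|+1$ samples: a shared sample, whose altered genes are the literals of $C$, and for each $\ell\in C$ a private sample, whose only altered gene is $\ell$.

If $S$ contains $c\ge1$ literals of $C$, then the samples of $C$ contribute $(2-c)+c=2$. If it contains none, they contribute $0$. Hence
\begin{equation}\label{eq:count}
W(S)=2\cdot(\text{number of clauses that meet } S).
\end{equation}

So the optimum is $2q$ exactly when some set of at most $k$ literals meets every clause. Such a set contains exactly one literal from each of the $k$ disjoint pairs $\{x_i,\bar x_i\}$, and making its literals true satisfies the formula. Conversely, the true literals of a satisfying assignment form such a set. The weight of an optimal solution therefore decides satisfiability.
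\end{proof}

\subsection*{Variants of the problem}

In the experiments of~\cite{SHV}, the target is normalized to mean $0$ and standard deviation $1$, and the penalty of a sample of positive weight is the mean of the positive weights. Call such an instance \emph{normalized}. The rule for the penalties of the other samples will not matter. Neither this restriction nor an exact budget makes the problem easy.

\begin{proposition}\label{prop:variants}
Maximizing $W(S)$ is NP-hard (a) on unit instances subject to $|S|=k$, which is MWSP, and (b) on normalized instances subject to $|S|\le k$.
\end{proposition}

Eq~\eqref{eq:count} holds for every $S$, so the construction also transfers Feige's approximation bound for maximum coverage~\cite{Feige}.

\begin{proposition}\label{prop:approx}
Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every unit instance, a feasible set whose weight is at least $1-1/e+\varepsilon$ times the optimum.
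\end{proposition}

Both propositions are proved in the Supplementary Material. Theorem~\ref{thm:main} depends on neither.

\section*{Results and discussion}

\subsection*{Comparison with the published proof}

Traced back to Cook's theorem, the published proof is the chain
\[
\text{SAT}\to\text{Clique}\to\text{Independent Set}\to\text{MWSP}\to\text{\problemname}.
\]
It builds a graph on the occurrences of literals~\cite{Karp} and complements it. It then turns the graph into a matrix, equalizes the column sums, and characterizes the sets of columns that attain an upper bound on the score~\cite{VUR}. The proof of Theorem~\ref{thm:main} replaces all of these steps by Eq~\eqref{eq:count}.

The instances are smaller as well. For a formula with $k$ variables, $r$ clauses and $L$ occurrences of literals, the graph can have order $L^2$ edges, each of which becomes a sample. The direct reduction has exactly $L+r+3k$ samples.

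The direct reduction also avoids a small difficulty in the last link. MWSP requires exactly $k$ genes while \problemname\ allows fewer, and the two optima can differ on the same data. For example, take $k=2$ and a single sample in which the only two genes are both altered. The pair has weight $0$, while either gene alone has weight $1$. That link therefore needs an additional remark that the hard instances use the whole budget. In our proof the pairs $\{x_i,\bar x_i\}$ already ensure this.

\subsection*{Comparison with other routes}

Unit instances contain other classical problems. The equality $W(S)=m$ holds exactly when the sets $A_g$, $g\in S$, cover every sample once, which is Exact Cover. If every sample has exactly two altered genes, then $W$ is the cut function of a multigraph, as it is for unique coverage.

Quoting the hardness of either special case gives the theorem, but leaves the whole encoding of SAT to the citation. The original proofs pass through 3-SAT and graph colouring for Exact Cover~\cite{Karp}, and through 3-SAT and Max-2-SAT for unweighted Max-Cut~\cite{GJS}. The usual shorter encodings still use auxiliary sets or vertices to handle the varying number of true literals in a clause, and must show how to choose these for each assignment. Here that number cancels. There are no auxiliary genes, and the feasible sets of weight $2q$ are precisely the satisfying assignments.

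\section*{Conclusion}

Giving each alteration a private sample removes the effect of the overlap penalty and leaves twice the ordinary coverage. This yields the NP-hardness of \problemname, and of MWSP, directly from Cook's theorem. The result concerns worst-case instances with $k$ part of the input. It does not bear on the performance of UNCOVER on real or simulated data.

\begin{thebibliography}{10}

\bibitem{SHV} Sarto Basso R, Hochbaum DS, Vandin F. Efficient algorithms to discover alterations with complementary functional association in cancer. arXiv:1803.09721; 2018.

\bibitem{VUR} Vandin F, Upfal E, Raphael BJ. De novo discovery of mutated driver pathways in cancer. Genome Res. 2012;22(2):375--385. Hardness proofs in Supplemental Material, Section~A.

\bibitem{LL} Lu S, Lu X. An exact algorithm for the weighed mutually exclusive maximum set cover problem. arXiv:1401.6385; 2014.

\bibitem{DFHS} Demaine ED, Feige U, Hajiaghayi M, Salavatipour MR. Combination can be hard: approximability of the unique coverage problem. SIAM J Comput. 2008;38(4):1464--1483.

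\bibitem{B} Boileau S, Hong A, Liben-Nowell D, Pattison A, Rafferty AN, Roslansky C. Maximizing the margin between desirable and undesirable elements in a covering problem. arXiv:2507.03817; 2025.

\bibitem{Z} Zhou M, Ran Y, Zhao L, Tu X, Zhang Z. Partial interval multicover is NP-complete even for unit intervals. arXiv:2610.41182; 2026.

\bibitem{Cook} Cook SA. The complexity of theorem-proving procedures. In: Proc.\ 3rd ACM Symposium on Theory of Computing; 1971. p.~151--158.

\bibitem{Karp} Karp RM. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum; 1972. p.~85--103.

\bibitem{Feige} Feige U. A threshold of $\ln n$ for approximating set cover. J ACM. 1998;45(4):634--652.

\bibitem{GJS} Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. Theor Comput Sci. 1976;1(3):237--267.

\end{thebibliography}

\section*{Supplementary Material}

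\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) In the proof of Theorem~\ref{thm:main}, every feasible set of weight $2q$ has exactly $k$ elements. So the maximum over $|S|=k$ is also $2q$ if and only if the formula is satisfiable.

(b) To a unit instance with $m$ samples, add $m$ samples of weight $-1$ in which no gene is altered. The weights now have mean $0$ and (population) standard deviation $1$. The positive weights have mean $1$, which is the penalty of every original sample, so the instance is normalized. The new samples are never covered. Whatever their penalties, $W(S)$ is therefore unchanged for every $S$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
In maximum coverage, one is given subsets $B_1,\dots,B_n$ of a finite set $U$ and an integer $k$, and seeks at most $k$ of the subsets with the largest union. Feige~\cite{Feige} proved that, for each fixed $\varepsilon>0$, no polynomial-time algorithm achieves the ratio $1-1/e+\varepsilon$ for this problem unless $\mathrm P=\mathrm{NP}$.

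Take the genes to be $1,\dots,n$ and keep the budget $k$. For each $u\in U$, create the shared and private samples of the set $C_u=\{i:u\in B_i\}$, as was done for a clause. The calculation giving Eq~\eqref{eq:count} shows that
\[
W(S)=2\,\bigl|\{u\in U: C_u\cap S\ne\emptyset\}\bigr|=2\,\Bigl|\bigcup_{i\in S}B_i\Bigr|
\]
for every $S$. The two instances have the same feasible sets and proportional objectives, so every solution achieves the same ratio in both.
\end{proof}

\end{document}
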